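# Sharp solution bounds for integer polynomial complementarity problems with principally nonsingular leading tensors

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine how large a solution of the polynomial complementarity problem (PCP) can be when the data are integers and the principal subtensors of the leading tensor have nonzero determinants. Let the order be $m=d+1\ge3$, let the dimension be $n\ge2$, and let all entries have absolute value at most $H$. We prove that every solution satisfies $\|\mathbf x\|_\infty\le(Cn^{d/2}H)^{nd^{n-1}}$, where $C$ depends only on $m$. For all $n\ge2$ and $H\ge2\cdot3^d$, this bound is attained up to the value of $C$. The exponent $nd^{n-1}$ is also attained by uniquely solvable problems, and by the smallest nonzero solution of problems with $\mathbf q\in\mathbb R^n_{++}$. The upper bound comes from a Hadamard inequality for resultants. As a consequence, the gap theorem for isolated zeros of integer polynomial systems of fixed degree is made sharp in both $H$ and $n$, in the same sense.

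**Keywords:** polynomial complementarity problem; upper bounds; tensor determinant; Hadamard inequality; gap theorem

**Mathematics Subject Classification:** 90C33, 15A69, 13P15

## 1. Introduction

Let $\Theta=(\mathcal A_1,\dots,\mathcal A_{m-1})$, where $\mathcal A_h$ is a real tensor of order $m-h+1$ and dimension $n$, and let $\mathbf q\in\mathbb R^n$. The polynomial complementarity problem PCP$(\Theta,\mathbf q)$, introduced by Gowda [1], asks for a vector $\mathbf x$ with
$$\mathbf x\ge\mathbf 0,\qquad F(\mathbf x):=\sum_{h=1}^{m-1}\mathcal A_h\mathbf x^{m-h}+\mathbf q\ge\mathbf 0,\qquad \mathbf x^\top F(\mathbf x)=0.$$
When only $\mathcal A_1$ is present, it is the tensor complementarity problem TCP$(\mathcal A_1,\mathbf q)$. We write $d=m-1$ for the degree.

Bounds for the solution set have been obtained for several classes of tensors [2–4]. For an $R_0$-tensor $\mathcal A_1$, Xu et al. [3] gave an upper bound in terms of
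$$\pi(\mathcal A_1)=\min_{\mathbf x\ge\mathbf 0,\ \|\mathbf x\|_\infty=1}\max\Big\{\max_i x_i(\mathcal A_1\mathbf x^{d})_i,\ \|(-\mathcal A_1\mathbf x^{d})_+\|_\infty\Big\}.$$
He et al. [5] improved this bound and gave a lower bound for the nonzero solutions when $\mathbf q\in\mathbb R^n_{++}$. They also showed that their bounds are best, among all tuples representing the same map, for the partially symmetric tuple. These upper bounds depend on the global minimum $\pi(\mathcal A_1)$, so they do not say how large a solution can be for entries of a given size.

For the linear problem with nonzero principal minors and integer entries bounded by $H$, the rule of Cramer and the inequality of Hadamard give the bound $(\sqrt nH)^n$. The factor $n^{n/2}$ occurs in the ill-conditioned matrices of Håstad [6] and Alon and Vu [7].

For systems of equations of degree $d$, the corresponding statement is the gap theorem of Canny [8]. Its refinements [9–11] bound isolated zeros by a constant times $H^{nd^{n-1}}$, and the estimates in [9, 10] lead to $(Cn^{d}H)^{nd^{n-1}}$. The standard example, discussed in [11, Section 3], only reaches the exponent $d^{n-1}$. This leaves the following question: *what is the true size of the largest solution, as a function of $n$ and $H$?*

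We answer it for integer problems whose leading tensor has nonzero principal determinants. For $n\ge 2$ and $H\ge2\cdot3^d$, the largest possible value of $\log\|\mathbf x\|_\infty$ is
$$n\,d^{\,n-1}\Big(\log H+\frac d2\log n+O_m(1)\Big).\tag{1.1}$$
The examples gain a factor $n$ in the exponent of $H$, and the upper bound halves the coefficient of $\log n$. To our knowledge, both are new even for systems of equations.

Section 2 fixes the notation. In Section 3, we prove the Hadamard inequality. Section 4 contains the upper bounds, and Section 5 shows that they are attained. Section 6 concludes the paper.

## 2. Preliminaries

Throughout, $d=m-1\ge2$ and $[n]=\{1,\dots,n\}$. The norm $\|\cdot\|$ of a vector is Euclidean. For $S\subseteq[n]$, $\mathcal A_S$ is the principal subtensor on $S$, and $F_S$ is the map $\mathbf x_S\mapsto(F_i(\mathbf x_S,\mathbf 0))_{i\in S}$. A solution with support $S$ gives a zero of $F_S$.

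For a form $f$ of degree $e$, let $\|f\|$ be the Frobenius norm of its symmetric coefficient tensor (the Bombieri–Weyl norm). It is unitarily invariant and satisfies
$$\sum_j\|\partial_jf\|^2=e^2\|f\|^2.\tag{2.1}$$
It is at most the Frobenius norm of any tensor representing $f$, because symmetrization is an orthogonal projection. A polynomial of degree at most $d$ is identified with its homogenization of degree $d$ in $z_0,\dots,z_n$.

We use the following standard properties of the resultant [12, Chapter 3].

- **(R1)** The resultant is an integer polynomial in the coefficients, and it vanishes exactly when the forms have a common nonzero complex zero. It is homogeneous in each form, and permuting the forms changes at most its sign. For linear forms $\ell_i$ with matrix $L$, $\operatorname{Res}(\ell_1^{e_1},\dots,\ell_k^{e_k})=(\det L)^{e_1\cdots e_k}$.
- **(R2)** (Poisson formula.) Suppose that $n$ forms $f_i$ in $n+1$ variables have finitely many common zeros in $\mathbb P^n$. These zeros, repeated by multiplicity, have representatives $\zeta_a\in\mathbb C^{n+1}$ such that $|\operatorname{Res}(f_1,\dots,f_n,g)|=\prod_a|g(\zeta_a)|$ for every nonconstant form $g$. If $\Delta:=\operatorname{Res}(f_1|_{z_0=0},\dots,f_n|_{z_0=0})\ne0$, then all zeros are affine points $\mathbf x_a$, and $\prod_a\|\zeta_a\|=|\Delta|\prod_a(1+\|\mathbf x_a\|^2)^{1/2}$.

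The determinant $\det\mathcal A$ is the resultant of the forms $(\mathcal A\mathbf x^d)_i$; see [13].

**Definition 2.1.** A tensor $\mathcal A$ of order $m$ and dimension $n$ is called

- *principally nonsingular* if $\det\mathcal A_S\ne0$ for every nonempty $S\subseteq[n]$;
- an *$R_0$-tensor* if $\mathbf 0$ is the only solution of TCP$(\mathcal A,\mathbf 0)$, in which case its *degree* is the local degree of $\min\{\mathbf x,\mathcal A\mathbf x^d\}$ at $\mathbf 0$;
- *strictly semipositive* if each nonzero $\mathbf x\ge\mathbf 0$ has an index with $x_i>0$ and $(\mathcal A\mathbf x^d)_i>0$;
- *strictly copositive* if $\mathbf x^\top\mathcal A\mathbf x^d>0$ for each nonzero $\mathbf x\ge\mathbf 0$.

All tensors outside an algebraic hypersurface are principally nonsingular. By (R1), every principally nonsingular tensor is an $R_0$-tensor.

**Theorem 2.1.** [1, Theorem 3.1 and Corollary 5.2] *If $\mathcal A_1$ is an $R_0$-tensor of nonzero degree, then PCP$(\Theta,\mathbf q)$ has a nonempty compact solution set. Every $R$-tensor, and hence every strictly semipositive tensor, is an $R_0$-tensor of degree one.*

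## 3. A Hadamard inequality for resultants

For a smooth variety $V\subseteq\mathbb P^n$, let $\langle\varphi\rangle_V$ be the mean of $\varphi$ with respect to the Fubini–Study volume. For a form $f$ of degree $e$, put $\varphi_f(z)=|f(z)|^2/\|z\|^{2e}$. Pointwise we only have $\varphi_f\le\|f\|^2$. The next lemma shows that the mean is much smaller, whatever the degree of $V$.

**Lemma 3.1.** *Let $V\subseteq\mathbb P^n$ be a smooth projective variety of pure dimension $r\ge1$, and let $f$ be a form of degree $e$. Then*
$$\langle\varphi_f\rangle_V\le\binom{r+e}{e}^{-1}\|f\|^2 .$$

*Proof.* The case $e=0$ is clear. Let $e\ge1$, and let $\omega=i\partial\bar\partial\log\|z\|^2$. Let $T$ be the trace of $i\partial\bar\partial\varphi_f|_V$ with respect to $\omega|_V$. Stokes' theorem gives $\int_Vi\partial\bar\partial\varphi_f\wedge\omega^{r-1}=0$, so $\langle T\rangle_V=0$.

Fix a point of $V$ and move it to $(1,0,\dots,0)$ by a unitary map. In the chart $(1,w)$,
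$$\varphi_f=|f(1,w)|^2(1+\|w\|^2)^{-e}.$$
Let $\tau_1,\dots,\tau_r$ be an orthonormal basis of the tangent space of $V$ at $w=0$. At this point,
$$T=\sum_{k=1}^r|\partial_{\tau_k}f|^2-er|f|^2\le\sum_{j=1}^n|\partial_jf|^2-er|f|^2,$$
and $\partial_0f=ef$ by Euler's identity. Hence
$$T\le\sum_{j=0}^n\varphi_{\partial_jf}-e(r+e)\varphi_f .$$
Both sides are unitarily invariant, so this inequality holds on all of $V$. Taking means, and using induction on $e$ together with (2.1), we obtain
$$e(r+e)\langle\varphi_f\rangle_V\le\binom{r+e-1}{e-1}^{-1}e^2\|f\|^2 ,$$
which is the assertion. □

Put $c_d=\sqrt{2^d\,d!}$.

**Theorem 3.1.** *Let $f_1,\dots,f_n$ be complex polynomials of degree at most $d$ in $n\ge1$ variables, and let $\Lambda=\prod_{i=1}^n(c_d\|f_i\|)^{d^{n-1}}$.*

*(i) If $\Delta\neq0$, then the $d^n$ common zeros satisfy $|\Delta|\prod_a(1+\|\mathbf x_a\|^2)^{1/2}\le\Lambda$.*

*(ii) For every linear form $\ell$, $\ |\operatorname{Res}(f_1,\dots,f_n,\ell)|\le\|\ell\|^{d^n}\Lambda$.*

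*In particular, if $\mathcal A$ has order $m$ and $\mathcal A^{(i)}$ is its slice with first index $i$, then*
$$|\det\mathcal A|\le\prod_{i=1}^n\big(c_d\|\mathcal A^{(i)}\|_F\big)^{d^{n-1}}.\tag{3.1}$$

*Proof.* The resultant is continuous, and so are the zeros when $\Delta\ne0$. Thus we may take the $f_i$ generic. By Bertini's theorem, each $V_k=\{f_1=\dots=f_k=0\}\subseteq\mathbb P^n$ is then a smooth complete intersection of dimension $n-k$ and degree $d^k$. By (R2), it suffices to prove $\prod_a\|\zeta_a\|\le\Lambda$ for the zeros of $f_1,\dots,f_n$.

Let $\ell_0,\dots,\ell_n$ be linear forms with independent standard complex Gaussian coefficients. For $0\le k\le n$, put
$$\mu_k=d^{-k}\,\mathbb E\log|\operatorname{Res}(f_1,\dots,f_k,\ell_0,\dots,\ell_{n-k})|.$$
These numbers are finite, since each resultant is a nonzero polynomial in the Gaussian variables.

Let $\gamma$ be Euler's constant and $\eta_r=1+\frac12+\dots+\frac1r$, with $\eta_0=0$. We have $\mathbb E\log|\ell_0(\zeta)|=\log\|\zeta\|-\gamma/2$. The squared modulus of a Gaussian determinant of size $n+1$ is a product of Gamma variables with parameters $1,\dots,n+1$. Therefore
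$$\mu_0=\frac12\sum_{r=0}^n(\eta_r-\gamma),\qquad \mu_n=d^{-n}\sum_a\log\|\zeta_a\|-\frac\gamma2 .\tag{3.2}$$

Fix $k<n$ and put $r=n-k$. Almost surely, $f_1,\dots,f_k,\ell_1,\dots,\ell_r$ have $d^k$ simple common zeros $\xi_a$. Apply (R2) to these forms, once with $g=\ell_0$ and once with $g=f_{k+1}$. This gives
$$\mu_{k+1}-\mu_k-\frac\gamma2=\frac1{2d}\,\mathbb E\Big[d^{-k}\sum_a\log\varphi_{f_{k+1}}(\xi_a)\Big].$$
Crofton's formula [14] states that $\mathbb E[d^{-k}\sum_a\varphi(\xi_a)]=\langle\varphi\rangle_{V_k}$ for every continuous $\varphi$. By concavity of the logarithm and Lemma 3.1,
$$\mu_{k+1}-\mu_k\le\frac\gamma2+\frac1d\log\|f_{k+1}\|-\frac1{2d}\log\binom{r+d}{d}.$$
Summing over $k$ and using (3.2), we get
$$d^{-n}\sum_a\log\|\zeta_a\|\le\frac1d\sum_{i=1}^n\log\|f_i\|+\frac12\sum_{r=1}^n\Big(\eta_r-\frac1d\log\binom{r+d}{d}\Big).$$
Finally, $\eta_r\le\gamma+\log(r+1)$, $\binom{r+d}{d}\ge(r+1)^d/d!$ and $\gamma<\log2$. So each term of the last sum is at most $\frac2d\log c_d$. □

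**Remark 3.1.** Cutting by one hypersurface at a time and averaging the resultant is the usual method for arithmetic Bézout inequalities [9, 15, 16]. The use of the Laplacian in Lemma 3.1 is familiar for linear forms; compare [17]. The new point is that the saving in Lemma 3.1 cancels the sum $\sum_r\eta_r\sim n\log n$, so that $c_d$ does not depend on $n$.

## 4. Upper bounds for the solution set

We first treat real data. Let $N_i$ be the Euclidean norm of the list formed by $q_i$ and all entries of $\mathcal A_1,\dots,\mathcal A_{m-1}$ with first index $i$. Then $\|F_i\|\le N_i$, and the same holds for the components of $F_S$.

**Theorem 4.1.** *Let $\mathbf x^*$ be a nonzero solution of PCP$(\Theta,\mathbf q)$ with support $S$, and assume that $\det(\mathcal A_1)_S\ne0$. Then*
$$(1+\|\mathbf x^*\|^2)^{1/2}\le\frac{\prod_{i\in S}(c_dN_i)^{d^{|S|-1}}}{|\det(\mathcal A_1)_S|}.$$
*For a TCP, the left side may be replaced by its $d$th power.*

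*Proof.* Apply Theorem 3.1(i) to $F_S$, and note that each factor $(1+\|\mathbf x_a\|^2)^{1/2}$ is at least one. For a TCP, multiplying $\mathbf x^*_S$ by the $d$th roots of unity gives $d$ distinct zeros with the same norm. □

For integer data, the determinant can be dispensed with. We use Canny's perturbation [18], in the way it is used in [11].

**Lemma 4.1.** *Let $f_1,\dots,f_k\in\mathbb Z[x_1,\dots,x_k]$ have degree at most $d$ and norm at most $N$. Suppose that $\mathbf x^*$ is a limit of common zeros of the polynomials $f_i+\varepsilon x_i^d$, along a sequence of nonzero numbers $\varepsilon\to0$. Then every nonzero coordinate satisfies*
$$K^{-1}\le|x_j^*|\le K,\qquad K=2^{d^k/2}\big(c_d(N+1)\big)^{kd^{k-1}}.$$
*This applies to every isolated complex zero of $f_1,\dots,f_k$.*

*Proof.* Consider
$$R(\varepsilon,u)=\operatorname{Res}(f_1+\varepsilon z_1^d,\dots,f_k+\varepsilon z_k^d,\ z_j-uz_0)\in\mathbb Z[\varepsilon,u].$$
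By (R1), its leading coefficient in $\varepsilon$ is $\pm u^{d^k}$. So $R=\varepsilon^aR_1$, where $p(u)=R_1(0,u)$ is a nonzero integer polynomial. Passing to the limit along the given zeros shows that $p(x_j^*)=0$.

For $|u|=1$, the maximum principle in $\varepsilon$ and Theorem 3.1(ii) give $|p(u)|\le K$. Hence the Mahler measure of $p$ is at most $K$. The highest and lowest nonzero coefficients of $p$ have modulus at least one, so its nonzero roots have modulus in $[K^{-1},K]$.

The last assertion holds because an isolated zero of a holomorphic map $\mathbb C^k\to\mathbb C^k$ persists under small perturbations. □

For $n\ge2$ and $H\ge1$, define
$$B=\big(C_m\,n^{d/2}H\big)^{nd^{n-1}},\qquad C_m=(m+1)2^{m+1}\sqrt{d!}.$$

**Theorem 4.2.** *Let $n\ge2$, and let the entries of $\Theta$ and $\mathbf q$ be integers of absolute value at most $H$.*

*(i) If $\mathcal A_1$ is principally nonsingular, then every solution satisfies $\|\mathbf x^*\|_\infty\le B$. For a TCP, $\|\mathbf x^*\|_\infty\le B^{1/d}$.*

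*(ii) For arbitrary $\mathcal A_1$, a solution with support $S$ satisfies $\|\mathbf x^*\|_\infty\le B$ whenever $\mathbf x_S^*$ is an isolated complex zero of $F_S$. This includes the case where the Jacobian of $F_S$ is nonsingular at $\mathbf x^*_S$.*

*(iii) If $\mathcal A_1$ is an $R_0$-tensor of nonzero degree, then at least one solution satisfies $\|\mathbf x^*\|_\infty\le B$.*

*(iv) If $\mathcal A_1$ is strictly copositive, then every solution satisfies $\|\mathbf x^*\|_\infty\le B$.*

*Proof.* Since $1+n+\dots+n^d\le2n^d$, we have $N_i\le N:=\sqrt2\,n^{d/2}H$, and $N+1\le2n^{d/2}H$. For every $k\le n$, the constant of Lemma 4.1 therefore satisfies
$$K\le\big(2^{d/4+1}c_d\,n^{d/2}H\big)^{nd^{n-1}}\le B.\tag{4.1}$$
Part (i) follows from Theorem 4.1, because the determinants are nonzero integers. Part (ii) follows from Lemma 4.1.

(iii) Add $\varepsilon x_i^d$ to each $F_i$. For small $\varepsilon$, the leading tensor is still an $R_0$-tensor with the same degree. By Theorem 2.1, the perturbed problem has a solution $\mathbf x^\varepsilon$. These solutions stay bounded as $\varepsilon\to0$, since otherwise a limit of $\mathbf x^\varepsilon/\|\mathbf x^\varepsilon\|$ would solve TCP$(\mathcal A_1,\mathbf 0)$. Choose a convergent sequence of them with a common support $S$. Its limit solves PCP$(\Theta,\mathbf q)$. The limit is $\mathbf 0$ if $S$ is empty, and otherwise Lemma 4.1 applies to $F_S$.

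(iv) Let $P(\mathbf x)=\mathbf x^\top\mathcal A_1\mathbf x^d$, and let $\mu>0$ be its minimum on $\{\mathbf x\ge\mathbf 0:\sum_ix_i^m=1\}$. At a minimizer with support $S$, we have $\partial_iP=m\mu x_i^d$ for $i\in S$. Thus $m\mu$ is a root of
$$\chi(t)=\operatorname{Res}\big(\partial_iP(\mathbf x_S,\mathbf 0)-tx_i^d:\ i\in S\big),$$
an integer polynomial with leading coefficient $\pm1$.

Since $\|\partial_iP\|\le mn^{d/2}H$, inequality (3.1) gives
$$|\chi(t)|\le K_1:=\big((m+1)c_d\,n^{d/2}H\big)^{nd^{n-1}}\qquad\text{for }|t|=H.$$
Divide $\chi$ by the largest power of $t$ that divides it, and apply Jensen's formula on $|t|\le H$. This yields $H/(m\mu)\le K_1$.

Now let $\mathbf x^*$ be a solution with $\tau=\|\mathbf x^*\|_m\ge1$. From $(\mathbf x^*)^\top F(\mathbf x^*)=0$,
$$\mu\tau^m\le H\sum_{e=1}^d(n\tau)^e\le2Hn^d\tau^d.$$
Hence $\tau\le2mn^dK_1\le4^{nd^{n-1}}K_1\le B$. □

**Remark 4.1.** The bounds of Theorem 4.2 require neither $\pi(\mathcal A_1)$ nor the value of any determinant. In Theorem 4.1, the numbers $N_i$ are smallest for the partially symmetric tuple, as are the upper bounds in [5].

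## 5. Attainability of the upper bounds

In this section, variables and equations are indexed by $0,\dots,n-1$.

The classical example is a chain $x_{i+1}=x_i^d$, in which one equation is spent on creating a small starting value. We instead build the chain from linear forms $y_i$, and create the starting value through the ill-conditioning of these forms. The coefficients of all $n$ equations then contribute to that value, and all $n$ equations raise it to the power $d$.

**Lemma 5.1.** *Let $\rho\ge2$ be an even integer, and let $y_0,\dots,y_{n-1},X$ be integer linear forms in $\mathbf x$. Assume that:*

- *modulo $2$, the matrix of the $y_i$ is triangular with unit diagonal, and $X\equiv0$;*
- *$X=\sum_j\kappa_jy_j$, with all $\kappa_j\ge0$ and $\kappa_0>0$.*

*Put*
$$G_i=y_i^d-X^{d-1}y_{i+1}\quad(i<n-1),\qquad G_{n-1}=y_{n-1}^d.\tag{5.1}$$
*Then the tensor of $G$ is principally nonsingular, and it remains so if signs of variables or equations are changed. The system*
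$$G_0=\dots=G_{n-2}=0,\qquad G_{n-1}-\rho X^{d-1}-1=0\tag{5.2}$$
*has exactly one solution with all $y_j>0$, and there $X\ge\rho\kappa_0^{d^n}$. If the last equation is replaced by $G_{n-1}-\rho^d=0$, the same holds with $X\ge\rho\kappa_0^{d^{n-1}}$.*

*Proof.* We have $G_i\equiv y_i^d$ modulo $2$. By (R1), each principal determinant is congruent to a power of a principal minor of the matrix of the $y_i$. It is therefore odd, and changes of sign do not affect this.

The $y_j$ are coordinates on $\mathbb R^n$. If they are positive, then $X>0$. With $s=y_0/X$, the first $n-1$ equations say that $y_j=Xs^{d^j}$ for all $j$. This is consistent with $X=\sum_j\kappa_jy_j$ exactly when
$$\sum_j\kappa_js^{d^j}=1.$$
This equation has one positive root, and that root satisfies $s\le1/\kappa_0$.

The last equation of (5.2) becomes $s^{d^n}X^d=\rho X^{d-1}+1$. It has one positive root, and that root satisfies $X\ge\rho s^{-d^n}$. In the second case, $X=\rho s^{-d^{n-1}}$. □

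To reach the factor $n^{d/2}$, we use the fact that a conjunction of $k$ bits has top Fourier coefficient $2^{-k}$. This device is due to Håstad [6] and was developed by Alon and Vu [7].

**Theorem 5.1.** *Let $n\ge2$ and $H\ge2\cdot3^d$, and put*
$$b=\Big(\frac{n^{d/2}H}{2\cdot20^d}\Big)^{nd^{n-1}}.$$
*There is a PCP of order $m$ and dimension $n$, with integer entries of absolute value at most $H$ and a principally nonsingular leading tensor, that has a solution with $\|\mathbf x^*\|_\infty\ge b$. There is also such a TCP that has a solution with $\|\mathbf x^*\|_\infty\ge b^{1/d}$.*

*Proof.* Let $\rho$ be the largest even integer with $2(\rho+1)^d\le H$. Then $\rho\ge2$ and $5(\rho-1)\ge\rho+3$, so
$$(\rho-1)^d\ge\frac{H}{2\cdot5^d}.\tag{5.3}$$

Identify each index with the set of positions of its binary digits equal to one, and write $|i|$ for the size of this set. Define
$$v_i=\sum_{j\supseteq i}x_j,\qquad w_i=\sum_j(-1)^{|i\setminus j|}x_j .$$
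The sum $\sum_{\beta\subseteq i}(-1)^{|\beta\setminus j|}$ equals $2^{|i|}$ if $j\supseteq i$, and it equals zero otherwise. Hence
$$2^{|i|}v_i=\sum_{\beta\subseteq i}w_\beta .\tag{5.4}$$
Put
$$y_0=v_0=w_0,\qquad y_i=v_i-\rho w_{i-1}\quad(i\ge1),\qquad X=\rho w_{n-1}.$$
Modulo $2$, we have $y_i\equiv v_i$ and $X\equiv0$. So the first assumption of Lemma 5.1 holds.

Suppose that all $y_i\ge0$, and assume inductively that $0\le w_0\le\dots\le w_{i-1}$. Every proper subset of $i$ is a smaller index. By (5.4),
$$w_i=2^{|i|}(y_i+\rho w_{i-1})-\sum_{\beta\subsetneq i}w_\beta\ge2^{|i|}(\rho-1)w_{i-1}\ge w_{i-1}.$$
Taking $(y_j)$ to be the unit vectors, we see that all $\kappa_j\ge0$ and that
$$\kappa_0\ge(\rho-1)^n2^{\sigma},\qquad \sigma=\sum_{i<n}|i|.$$
At least $(n-2^t)/2$ of the indices have binary digit $t$ equal to one. Summing over $0\le t<\lceil\log_2n\rceil$ gives $\sigma\ge\frac n2\log_2n-n$. Thus
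$$\kappa_0\ge\big((\rho-1)\sqrt n/2\big)^n .$$

Let $F$ consist of the left sides of (5.2). The coefficients of the $y_i$ and of $X$ have modulus at most $\rho+1$. Represent each product of linear forms by the outer product of their coefficient vectors. Then all entries of $F$ have modulus at most $2(\rho+1)^d\le H$.

Let $\mathbf x^*$ be the zero given by Lemma 5.1. Since $X\le\rho n\|\mathbf x^*\|_\infty$, inequality (5.3) gives
$$\|\mathbf x^*\|_\infty\ge\frac{\kappa_0^{d^n}}{n}\ge\Big(\frac{(\rho-1)\sqrt n}{4}\Big)^{nd^n}\ge b .$$
Replace $x_j$ by $-x_j$ whenever $x_j^*<0$. The zero becomes nonnegative, so it solves the resulting PCP. The moduli of the entries and principal nonsingularity are preserved.

The second system of Lemma 5.1 gives the TCP in the same way. □

Theorems 4.2(i) and 5.1 prove (1.1). We next show that, for fixed $n$, the exponent of $H$ cannot be improved even for the smallest solution, or for the smallest nonzero solution when $\mathbf q$ is positive.

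**Theorem 5.2.** *Let $n\ge2$ and $H=\rho^d$, where $\rho\ge2$ is even. There are PCPs of order $m$ and dimension $n$, with integer entries of absolute value at most $H$ and principally nonsingular leading tensors, of each of the following kinds.*

*(a) $\mathcal A_1$ is strictly semipositive, the solution is unique, and $\|\mathbf x^*\|_\infty\ge H^{nd^{n-1}}$.*

*(b) $\mathbf q=(1,\dots,1)^\top$, a nonzero solution exists, and every nonzero solution satisfies $\|\mathbf x^*\|_\infty\ge2^{-d^n}H^{nd^{n-1}}$.*

*Proof.* Take
$$y_0=x_0,\qquad y_i=x_i-\rho x_{i-1},\qquad X=\rho x_{n-1}=\sum_j\rho^{n-j}y_j .$$
Lemma 5.1 applies with $\kappa_0=\rho^n$. With $i<n-1$, define
$$\begin{aligned}
\text{(a)}\quad&F_i=G_i,&F_{n-1}&=G_{n-1}-\rho X^{d-1}-1,\\
\text{(b)}\quad&F_i=G_i+1,&F_{n-1}&=-G_{n-1}+\rho X^{d-1}+1.
\end{aligned}$$
For $i<n-1$, the form $y_i$ does not contain $x_{n-1}$. So the two terms of $G_i$ occupy different entries, and all entries have modulus at most $\rho^d$.

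We record two facts about a nonzero solution $\mathbf x$ of either problem.

First, $x_{n-1}>0$. Otherwise $X=0$, and the first index $i$ with $x_i>0$ would have $F_i\ge x_i^d>0$. It follows that $X>0$ and $y_{n-1}^d=\rho X^{d-1}+1$.

Second, $y_i^d>0$ implies $y_i>0$. This is clear for odd $d$. For even $d$, the inequality $y_i<0$ would force $i\ge1$, $x_{i-1}>0$ and $F_{i-1}\ge-X^{d-1}y_i>0$, which contradicts complementarity.

(a) The origin is infeasible. At a solution, $y_{n-1}>0$, and $F_i\ge0$ gives $y_i^d\ge X^{d-1}y_{i+1}$. By downward induction, all $y_i$ are positive. Hence $\mathbf x>\mathbf 0$ and $F(\mathbf x)=\mathbf 0$. Conversely, a zero of $F$ with all $y_i>0$ is a positive vector, and so it is a solution. Lemma 5.1 now gives existence, uniqueness and $x_{n-1}\ge\rho^{nd^n}$.

For strict semipositivity, suppose that a nonzero $\mathbf x\ge\mathbf 0$ has $G_i\le0$ on its support. As above, $x_{n-1}>0$, so $y_{n-1}\le0$. If $x_{i+1}>0$ and $y_{i+1}\le0$, then $x_i>0$ and $y_i^d\le X^{d-1}y_{i+1}\le0$, so $y_i\le0$. We arrive at $0<x_0=y_0\le0$, a contradiction.

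(b) At a nonzero solution, $x_{n-1}\ge y_{n-1}\ge1$, so $X\ge2$. If $y_{i+1}\ge1$, then $F_i\ge0$ gives
$$y_i^d\ge X^{d-1}y_{i+1}-1\ge\tfrac12X^{d-1}y_{i+1}\ge1 .$$
Thus all $y_i\ge1$. The ratios $s_i=y_i/X$ satisfy $s_0\le\rho^{-n}$ and $2s_{i+1}\le(2s_i)^d$. The last equation gives $Xs_{n-1}^d\ge\rho$. Therefore
$$x_{n-1}=X/\rho\ge s_{n-1}^{-d}\ge(\rho^n/2)^{d^n}.$$

For existence, let $\xi\ge\rho$ and define
$$y_{n-1}(\xi)=(\rho\xi^{d-1}+1)^{1/d},\qquad y_i(\xi)=\big(\xi^{d-1}y_{i+1}(\xi)-1\big)^{1/d}.$$
These functions are continuous, at least one, and $o(\xi)$ as $\xi\to\infty$. So $\sum_j\rho^{n-j}y_j(\xi)-\xi$ is positive at $\xi=\rho$ and negative for large $\xi$. At a zero of this function, the corresponding vector $\mathbf x$ is positive, $X=\xi$, and $F(\mathbf x)=\mathbf 0$. □

**Remark 5.1.** By part (a), the exponent of $H$ is exact in parts (i)–(iii) of Theorem 4.2, for every $m\ge3$ and $n\ge2$. Applying the upper bound of [5, Theorem 4.1] to the same example gives $\pi(\mathcal A_1)\le(H+1)H^{-nd^{n-1}}$. In part (b), the lower bound of [5, Theorem 3.1] is less than one.

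**Example 5.1.** For $m=3$ and $n=\rho=2$, part (a) gives
$$F_0=x_0^2+4x_0x_1-2x_1^2,\qquad F_1=(x_1-2x_0)^2-4x_1-1 .$$
Here $H=4$ and $\det\mathcal A_1=1$. The unique solution is approximately $(176.29,\ 392.21)^\top$, while $H^{nd^{n-1}}=256$.

The same results give a sharp form of the gap theorem.

**Corollary 5.1.** *Let $n,d\ge2$, and let $f_1,\dots,f_n\in\mathbb Z[x_1,\dots,x_n]$ have degree at most $d$ and coefficients of absolute value at most $H$. Every nonzero coordinate of an isolated complex zero satisfies*
$$\big(C_mn^{d/2}H\big)^{-nd^{n-1}}\le|x_j|\le\big(C_mn^{d/2}H\big)^{nd^{n-1}}.$$
*Conversely, let $H\ge2\cdot3^dd!$, and put $b'=\big(n^{d/2}H/(2\cdot20^dd!)\big)^{nd^{n-1}}$. Some such system has an isolated complex zero with $|x_j|\ge b'$, and some such system has one with $0<|x_j|\le1/b'$. Both zeros can be taken real.*

*Proof.* The bounds follow from Lemma 4.1 and (4.1). A monomial coefficient is a sum of at most $d!$ tensor entries. So the system in the proof of Theorem 5.1, with $H/d!$ in place of $H$, gives the large coordinate. This system has finitely many projective zeros, because its leading determinant is nonzero. Exchanging the homogenizing variable with the large coordinate permutes the coefficients and replaces that coordinate by its reciprocal. □

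## 6. Conclusion

For integer PCPs with a principally nonsingular leading tensor, and for $H\ge2\cdot3^d$, the largest possible solution has size $(Cn^{d/2}H)^{nd^{n-1}}$, where $C$ lies between two positive constants depending only on the order. For TCPs, the exponent is $nd^{n-2}$. The upper bound for PCPs also covers every solution with a nonsingular Jacobian on its support, and at least one solution when the leading tensor is an $R_0$-tensor of nonzero degree.

Two cases are not settled here. For strictly copositive leading tensors, the upper bound holds for all solutions, but we have not shown that it is attained. For a general $R_0$-tensor with a singular principal subtensor, we do not bound the whole solution set. Solutions may then lie on complex components of positive dimension, where general real-algebraic estimates such as [19] have a larger exponent.
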